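\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\LSS}{{\rm LSS}}

\title{A short proof of the reduced game properties\\
of the Lorenz stable set\\ in discrete convex games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Otsuka's theorem that, in convex
games with integer worths and integer payoffs, the Lorenz stable set has
the Davis and Maschler reduced game property and the converse reduced game
property. The original proof rests on the theory of decreasing
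minimization on M-convex sets. Ours starts from the definitions and uses
no outside result. For the converse property, we write down one tight
coalition for each integer threshold, and one line of inequalities then
compares the given payoff vector with the whole core. With the same
coalitions we also show that, in these games, the Lorenz stable set is
exactly the set of egalitarian solutions lying in the core. This answers a
question raised by Otsuka.
\end{abstract}

\section{Introduction}
The Lorenz stable set of a cooperative game selects from the core those
payoff vectors that no core element Lorenz-dominates. It is due to
Arin--I\~narra \cite{AI} and Hougaard et al.\ \cite{HPT}. For convex games
with real payoffs it consists of a single point, the egalitarian solution
of Dutta--Ray \cite{DR}.

The behavior of these solutions under the reduction of Davis--Maschler
\cite{DM} is well understood for real payoffs. Dutta \cite{Dutta} proved
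the reduced game property and its converse for the egalitarian solution of
convex games, and Hougaard et al.\ \cite{HPT} proved the reduced game
property for the Lorenz stable set of balanced games.

Otsuka \cite{Otsuka} took up discrete games, in which worths and payoffs
are integers. His main result \cite[Theorems 5.6 and 6.2]{Otsuka} is that
the Lorenz stable set has both properties in discrete convex games. The
proof draws on three theorems about M-convex sets, for which see
Frank--Murota \cite{FM1,FM2}: the existence of a least majorized element,
the description of the decreasingly minimal elements by the canonical
chain, and their characterization by the absence of 1-tightening steps.
Even the last of these takes some work. In \cite{FM1,FM3} it is proved by
choosing a longest chain of tight top sets and arguing by induction along
the chain. In \cite{FM2} it is deduced from the optimality criterion for
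M-convex functions, which is also a route to the theorem of Groenevelt
\cite{Groenevelt} on separable convex minimization.

We prove Otsuka's theorem without any of these results, and without
chains, induction or the exchange axiom. The reduced game property
(Theorem \ref{thm:RGP}) follows by putting an improvement in the reduced
game back into the original game. Convexity is needed there only to keep
the reduced game convex. The main simplification is in the converse
property (Theorem \ref{thm:CRGP}). The two-player reduced games hand us
tight coalitions that separate richer players from poorer ones. Formula
(\ref{eq:T}) combines them into one tight coalition for a given threshold,
and the inequalities (\ref{eq:key}) finish the proof. As a further use of
the argument, we show that a discrete convex game always has an
egalitarian solution in its core (Theorem \ref{thm:ega}), which the arXiv
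version of \cite{Otsuka} leaves open.

The ingredients have antecedents. Substituting a payoff vector of the
reduced game into the original one is a standard device, and the first
half of Theorem \ref{thm:RGP} is the integer form of the result of
\cite{HPT}. The core arguments follow Peleg \cite{Peleg}. Tight coalitions
that block transfers from rich to poor appear in the egalitarian core of
\cite{AI} and in \cite[Claim 3.2]{FM3}. Testing majorization at thresholds
goes back to Hardy, Littlewood and P\'olya (see \cite{MOA}), and
(\ref{eq:key}) contains the easy half of a min-max formula of
Frank--Murota \cite[Theorem 4.7]{FM2}. Our contribution to the proof is
the direct passage from two-player games to this inequality, one threshold
at a time.

Section \ref{sec:def} fixes the definitions. Sections \ref{sec:RGP} and
\ref{sec:CRGP} prove the two halves of Otsuka's theorem. Section
\ref{sec:ega}, on which they do not depend, deals with the egalitarian
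solution.

\section{Lorenz stable set in the discrete case}\label{sec:def}
\subsection{Definition and Notation}
A {\em discrete game} $(N,v)$ consists of a finite nonempty set $N$ and a
function $v\colon 2^N\to\Z$ with $v(\emptyset)=0$. It is {\em convex} if
\[
v(A)+v(B)\le v(A\cup B)+v(A\cap B)\qquad(A,B\subseteq N).
\]
For $x\in\Z^N$ and $S\subseteq N$, we put $x(S)=\sum_{i\in S}x_i$ and
write $x_S$ for the restriction of $x$ to $S$. The {\em core} is
\[
C(N,v)=\{x\in\Z^N\mid x(N)=v(N),\ x(T)\ge v(T)\ (\forall T\subseteq N)\}.
\]
Let $x{\downarrow}$ be the list of the components of $x$ from largest to
smallest, and let
\[
\overline{x}_k=\max\{x(K)\mid K\subseteq N,\ |K|=k\}\qquad(0\le k\le |N|)
\]
be the sum of its first $k$ entries.

\begin{definition}[Lorenz stable set \cite{AI,HPT,Otsuka}]
Let $x,y\in\Z^N$ with $x(N)=y(N)$. Then $x$ {\em Lorenz-dominates} $y$ if
$\overline{x}_k\le\overline{y}_k$ for all $k$ and
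$x{\downarrow}\ne y{\downarrow}$. The {\em Lorenz stable set} $\LSS(N,v)$
is the set of $x\in C(N,v)$ that are Lorenz-dominated by no element of
$C(N,v)$.
\end{definition}

Under the first condition, $x{\downarrow}\ne y{\downarrow}$ just says that
one of the inequalities is strict.

\subsection{Reduced game}
\begin{definition}[Reduced game \cite{DM}]
For $x\in\Z^N$ and a nonempty $S\subseteq N$, the {\em reduced game}
$(S,v^x_S)$ is the discrete game with $v^x_S(\emptyset)=0$,
$v^x_S(S)=v(N)-x(N\setminus S)$, and
\begin{equation}\label{eq:red}
v^x_S(T)=\max_{Q\subseteq N\setminus S}\{v(T\cup Q)-x(Q)\}
\end{equation}
for all other $T\subseteq S$. In particular, $v^x_N=v$.
\end{definition}

\section{Reduced game property}\label{sec:RGP}
The first half of Otsuka's theorem is contained in the following
statement.

\begin{theorem}\label{thm:RGP}
Let $(N,v)$ be a discrete game, $x\in\LSS(N,v)$, and
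$\emptyset\ne S\subseteq N$. Then $x_S\in\LSS(S,v^x_S)$. If $(N,v)$ is
convex, then so is $(S,v^x_S)$.
\end{theorem}
\begin{proof}
As $x$ is in the core, (\ref{eq:red}) is valid for $T=\emptyset$ and $T=S$
as well. Indeed, in these two cases each term of the maximum is at most
$x(T)=v^x_S(T)$, with equality for $Q=\emptyset$ and $Q=N\setminus S$,
respectively. So for $y\in\Z^S$, the inequalities $y(T)\ge v^x_S(T)$ say
exactly that $y(T)+x(Q)\ge v(T\cup Q)$ for all $T\subseteq S$ and
$Q\subseteq N\setminus S$. Hence
\begin{equation}\label{eq:glue}
y\in C(S,v^x_S)\iff (y,x_{N\setminus S})\in C(N,v).
\end{equation}
In particular, $x_S\in C(S,v^x_S)$.

Suppose that $y\in C(S,v^x_S)$ Lorenz-dominates $x_S$, and put
$z=(y,x_{N\setminus S})\in C(N,v)$. For any $K\subseteq N$, there is a set
$K'\subseteq S$ of size $|K\cap S|$ with $y(K\cap S)\le x(K')$, and so
$z(K)\le x(K')+x(K\setminus S)\le\overline{x}_{|K|}$. Thus
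$\overline{z}_k\le\overline{x}_k$ for all $k$. Also
$z{\downarrow}\ne x{\downarrow}$, since these lists arise by inserting the
same numbers into the different lists $y{\downarrow}$ and
$x_S{\downarrow}$. Therefore $z$ Lorenz-dominates $x$, a contradiction.

Finally, let $v$ be convex, and let $Q_1,Q_2$ attain the maximum in
(\ref{eq:red}) for $T_1,T_2\subseteq S$. Convexity, applied to
$T_1\cup Q_1$ and $T_2\cup Q_2$, gives
\begin{align*}
v^x_S(T_1)+v^x_S(T_2)
&\le v((T_1\cup T_2)\cup(Q_1\cup Q_2))-x(Q_1\cup Q_2)\\
&\quad+v((T_1\cap T_2)\cup(Q_1\cap Q_2))-x(Q_1\cap Q_2)\\
&\le v^x_S(T_1\cup T_2)+v^x_S(T_1\cap T_2).\qedhere
\end{align*}
\end{proof}

\section{Converse reduced game property}\label{sec:CRGP}
\subsection{Tight sets and top sets}
Let $x\in\Z^N$ and $t\in\Z$. A set $T\subseteq N$ is {\em $x$-tight} if
$x(T)=v(T)$. We call $T$ a {\em $t$-top set} of $x$ if $x_i\ge t$ for all
$i\in T$ and $x_i\le t$ for all $i\in N\setminus T$. Since
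$x(T)-t|T|=\sum_{i\in T}(x_i-t)$, the $t$-top sets of $x$ are precisely
the maximizers of $x(T)-t|T|$ over $T\subseteq N$.

The first lemma is classical. It is the only place where convexity enters
the proof of the converse property.

\begin{lemma}\label{lem:lattice}
Let $(N,v)$ be a discrete convex game, and let $x\in\Z^N$ satisfy
$x(T)\ge v(T)$ for all $T\subseteq N$. Then the $x$-tight sets are closed
under union and intersection.
\end{lemma}
\begin{proof}
Put $d(T)=x(T)-v(T)\ge0$. If $d(A)=d(B)=0$, then convexity gives
$d(A\cup B)+d(A\cap B)\le d(A)+d(B)=0$, so both terms vanish.
\end{proof}

\begin{lemma}\label{lem:key}
Let $(N,v)$ be a discrete game, and suppose that $x\in C(N,v)$ has an
$x$-tight $t$-top set for every integer $t$. Then
$\overline{x}_k\le\overline{y}_k$ for all $y\in C(N,v)$ and all $k$. In
particular, $x\in\LSS(N,v)$.
\end{lemma}
\begin{proof}
Given $y$ and $k\ge1$, take the integer $t=(y{\downarrow})_k$ and an
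$x$-tight $t$-top set $T$ of $x$. Then
\begin{equation}\label{eq:key}
\overline{x}_k-tk\ \le\ x(T)-t|T|\ =\ v(T)-t|T|\ \le\ y(T)-t|T|\ \le\
\overline{y}_k-tk.
\end{equation}
The first inequality holds because $T$ is a $t$-top set of $x$. The last
holds because $k$ players with the largest payoffs in $y$ form a $t$-top
set of $y$.
\end{proof}

\subsection{Proof of the converse property}
We now prove the second half of Otsuka's theorem.

\begin{theorem}\label{thm:CRGP}
Let $(N,v)$ be a discrete convex game, and let $x\in\Z^N$ with
$x(N)=v(N)$. If $x_S\in\LSS(S,v^x_S)$ for all two-element sets
$S\subseteq N$, then $x\in\LSS(N,v)$.
\end{theorem}
\begin{proof}
For distinct $i,j\in N$ and $S=\{i,j\}$, (\ref{eq:red}) reads
\begin{equation}\label{eq:pair}
x_j-v^x_S(\{j\})=\min\{x(R)-v(R)\mid j\in R\subseteq N\setminus\{i\}\}.
\end{equation}
The left-hand side is nonnegative, since $x_S\in C(S,v^x_S)$. Every set
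$R\ne\emptyset,N$ contains some $j$ and misses some $i$, so $x\in C(N,v)$.

If $x_j\ge x_i+2$, then (\ref{eq:pair}) is zero. Otherwise it would be at
least $1$, and $(x_i+1,x_j-1)$ would lie in $C(S,v^x_S)$ and
Lorenz-dominate $(x_i,x_j)$, having a smaller maximum. Hence there is an
$x$-tight set $R_{ji}$ that contains $j$ but not $i$.

Now fix an integer $t$. Since $x_j>t>x_i$ implies $x_j\ge x_i+2$, we may
define
\begin{equation}\label{eq:T}
T=\bigcup_{j:\,x_j>t}\ \ \bigcap_{i:\,x_i<t}R_{ji},
\end{equation}
where an empty union is $\emptyset$ and an empty intersection is $N$. Both
$\emptyset$ and $N$ are $x$-tight, so $T$ is $x$-tight by Lemma
\ref{lem:lattice}. It contains every $j$ with $x_j>t$ and no $i$ with
$x_i<t$, so it is a $t$-top set of $x$. Lemma \ref{lem:key} gives
$x\in\LSS(N,v)$.
\end{proof}

This completes the proof of Otsuka's theorem. The fact that a Lorenz
stable vector is least majorized in the core, which is an input in
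\cite{Otsuka} (see \cite[Theorem 2.6]{FM2}), comes out here as a
by-product.

\begin{corollary}\label{cor:char}
For a discrete convex game $(N,v)$ and $x\in C(N,v)$, the following are
equivalent.
\begin{enumerate}[{\rm (A)}]
\item $x\in\LSS(N,v)$.
\item $x$ has an $x$-tight $t$-top set for every integer $t$.
\item $\overline{x}_k\le\overline{y}_k$ for all $y\in C(N,v)$ and all $k$.
\end{enumerate}
\end{corollary}
\begin{proof}
Under (A), Theorem \ref{thm:RGP} supplies the hypothesis of Theorem
\ref{thm:CRGP}, and (\ref{eq:T}) yields (B). Lemma \ref{lem:key} leads
from (B) to (C), and (C) implies (A) by definition.
\end{proof}

\begin{example}
Convexity cannot be dropped from Theorem \ref{thm:CRGP}. Let
$N=\{1,2,3,4\}$, $v(N)=4$, $v(\{i,j\})=2$ for $i\in\{1,2\}$ and
$j\in\{3,4\}$, and $v(T)=0$ otherwise. The core consists of the vectors
$(a,a,2-a,2-a)$ with $a=0,1,2$. Take $x=(2,2,0,0)$. The equivalence
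(\ref{eq:glue}), which needs only $x\in C(N,v)$, shows that
$C(S,v^x_S)=\{x_S\}$ whenever $|S|=2$. So the hypothesis on two-element
sets holds, and yet $(1,1,1,1)$ Lorenz-dominates $x$.
\end{example}

\section{Egalitarian solution in the core}\label{sec:ega}
We recall the discrete form \cite{Otsuka} of the definition of Dutta--Ray
\cite{DR}. For a set $A$ of vectors with a common sum, let $E(A)$ be the
set of its elements that are Lorenz-dominated by no element of $A$. We
write $z>y$ if $z\ge y$ componentwise and $z\ne y$. The {\em Lorenz core}
$L(S,v)$ of a nonempty $S\subseteq N$ is defined by recursion on $|S|$. It
consists of all $y\in\Z^S$ with $y(S)=v(S)$ for which there are no
nonempty $U\subsetneq S$ and $z\in E(L(U,v))$ with $z>y_U$. The elements
of $E(L(N,v))$ are the {\em egalitarian solutions}. Since $z>y_U$ would
force $y(U)<v(U)$, we have $C(N,v)\subseteq L(N,v)$.

Otsuka \cite[Example 4.2]{Otsuka} found a discrete convex game with
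egalitarian solutions outside the core, and asked whether there is always
one inside. The answer is yes.

\begin{theorem}\label{thm:ega}
For every discrete convex game $(N,v)$,
\[
E(L(N,v))\cap C(N,v)=\LSS(N,v)\ne\emptyset.
\]
\end{theorem}
\begin{proof}
Number the players $1,\dots,n$. By Shapley \cite{Shapley}, the integer
vector with components $v(\{1,\dots,i\})-v(\{1,\dots,i-1\})$ lies in the
core of a convex game. The core is finite and Lorenz-domination is a
strict partial order, so $\LSS(N,v)\ne\emptyset$. The inclusion
$\subseteq$ follows from $C(N,v)\subseteq L(N,v)$. We prove the reverse
inclusion by induction on $|N|$, the case $|N|=1$ being trivial.

Let $x\in\LSS(N,v)$. Then $x\in L(N,v)$, and we suppose for a
contradiction that some $y\in L(N,v)$ Lorenz-dominates $x$. Call
$w\in\Z^N$ {\em acceptable} if $w(T)\ge v(T)$ for all $T\subseteq N$. As
$y\notin C(N,v)$ and $y(N)=v(N)$, the vector $y$ is not acceptable. For
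$t\in\Z$, define $y^t$ by $y^t_i=\max\{y_i,t\}$. This vector equals $y$
for small $t$ and is acceptable for large $t$. Fix $t$ such that $y^{t+1}$
is acceptable and $y^t$ is not. Let $z$ be componentwise minimal among the
acceptable vectors with $y^t\le z\le y^{t+1}$.

Let $U$ be the union of all $z$-tight sets. It is $z$-tight by Lemma
\ref{lem:lattice}, so $z_U$ is in the core of the subgame $(U,v)$. Since
$z\ne y^t$, some player $i$ has $z_i>y^t_i\ge y_i$. Lowering $z_i$ by one
destroys acceptability, so $i$ lies in a $z$-tight set. Hence $i\in U$ and
$z_U>y_U$. It follows that $v(U)>y(U)$, and so $U\ne N$.

We claim that $z_U$ has a tight $s$-top set in $(U,v)$ for every integer
$s$. For $s\le t$, the set $U$ itself is one. For $s\ge t+1$, let $W$ be
an $x$-tight $s$-top set of $x$, which exists by Corollary \ref{cor:char},
and let $K=\{j\in N\mid z_j>s\}$. From $y\le z\le y^{t+1}$ we get
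$z_K=y_K$, so $z(K)\le\overline{y}_{|K|}\le\overline{x}_{|K|}$. Therefore
\[
z(K)-s|K|\ \le\ x(W)-s|W|\ =\ v(W)-s|W|\ \le\ z(W)-s|W|.
\]
Since $K$ is an $s$-top set of $z$, equality holds throughout. Thus $W$ is
a $z$-tight $s$-top set of $z$. Being $z$-tight, it is contained in $U$,
and the claim is proved.

Lemma \ref{lem:key} now gives $z_U\in\LSS(U,v)$. The subgame $(U,v)$ is
convex, so $z_U\in E(L(U,v))$ by the induction hypothesis. Together with
$z_U>y_U$, this contradicts $y\in L(N,v)$.
\end{proof}

\section{Conclusion}
We have derived both reduced game properties of the Lorenz stable set in
discrete convex games directly from the definitions. The reduced game
property comes from the equivalence (\ref{eq:glue}), and its converse from
the coalition (\ref{eq:T}) and the inequalities (\ref{eq:key}). The same
coalitions identify the Lorenz stable set of such a game with the set of
egalitarian solutions in its core.

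\end{document}
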